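# Asymmetric Weights Accelerate GT-SAGA on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** GT-SAGA, the variance-reduced gradient tracking method of Xin, Khan and Kar, does not require symmetric weights. We ask whether this freedom has any value on an undirected network, where symmetric weights are available and already maximize the spectral gap. Let $Q$ be the condition number and $M$ the size of the largest local dataset. On a torus of dimension at least three whose side $D$ is a power of two, the best symmetric weights need $\Theta(M+Q+\sqrt Q D^2)$ iterations per digit of accuracy. We construct asymmetric weights on the same links for which the unchanged algorithm needs $\mathcal O(M+Q+Q^{3/4}D)$. We also prove that no doubly stochastic weights do better, up to a squared logarithm.

## I. Introduction

Suppose that $n$ nodes, linked by a graph $\mathcal G$, cooperate to solve

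$$\text{P1:}\qquad \min_{\mathbf x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad f_i\triangleq\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j},$$

where only node $i$ knows the functions $f_{i,j}$. GT-SAGA [1], [2] solves P1 by combining SAGA [3] with gradient tracking [4]. Its authors point out that it accepts non-symmetric weights, and therefore runs on some directed graphs. We study whether such weights should also be used on *undirected* graphs.

Existing bounds suggest that they should not. The bound in [1] depends on the weight matrix $W$ only through its second largest singular value $\sigma$, and replacing $W$ by $(W+W^\top)/2$ never increases $\sigma$ [10]. The sharper analyses in [5], [6] and the exact worst-case rates in [7] assume symmetry. The analysis in [8] allows complex eigenvalues and non-orthogonal eigenvectors, but both enter as penalties. Non-reversibility is known to speed up sampling and averaging, typically by lifting the chain to a larger state space [11]–[13]. To our knowledge, no such gain has been shown for gradient tracking, where oscillating modes of $W$ can destabilize the iteration.

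We work under the assumptions of [1].

**Assumption 1.** Every $f_{i,j}$ is $\mu$-strongly convex.

**Assumption 2.** Every $f_{i,j}$ is $L$-smooth.

**Assumption 3.** $W$ is primitive and doubly stochastic, and its off-diagonal entries vanish outside the edges of $\mathcal G$.

Let $Q\triangleq L/\mu$ and $M\triangleq\max_i m_i$. Take $\mathcal G$ to be the torus $\mathbb Z_D^d$, with $d\ge3$ fixed and $D\geq4$ a power of two. We show that, with explicit asymmetric weights, GT-SAGA reaches relative accuracy $\epsilon$ in

$$\mathcal O\left(\big(M+Q+Q^{3/4}D\big)\log\frac{MQD}{\epsilon}\right)$$

iterations. The network term is linear in the diameter, although $1-\sigma=\mathcal O(D^{-2})$ for every admissible $W$. For $d=3$, the rate is independent of the network once $M\gtrsim Q^{3/4}n^{1/3}$, whereas [1] requires $M\gtrsim Q^2n^{4/3}$.

We also prove a lower bound $\widetilde\Omega(Q^{3/4}D)$ over all weights and step-sizes. It holds on every graph containing two sets of $n/4$ nodes at distance $D/4$. Table I compares these results with earlier ones.

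**Table I.** Network-dependent term in the number of communication rounds on $\mathbb Z_D^d$, without logarithms.

| Algorithm | Network term |
|---|---|
| GT-SAGA, equal local datasets [1], [2] | $\mathcal O(Q^2D^4)$ |
| VR-DIGing; VR-EXTRA [6] | $\mathcal O(D^4)$; $\mathcal O(D^2)$ |
| VR-DIGing with momentum [6] | $\mathcal O(\sqrt QD^2)$ |
| Methods with momentum and Chebyshev mixing [6] | $\mathcal O(\sqrt QD)$ |
| GT-SAGA, best symmetric weights (baseline, proved below) | $\Theta(\sqrt QD^2)$ |
| **GT-SAGA, best doubly stochastic weights (this work)** | $\widetilde\Theta(Q^{3/4}D)$ |

Methods that add momentum and Chebyshev mixing attain the minimax rate of [9], which is smaller by a further factor $Q^{1/4}$. Our lower bound shows that no choice of weights removes this factor. Some restriction on the graph is necessary for a speed-up, since every doubly stochastic matrix on a tree is symmetric. Our construction does not cover $d\le2$, and we do not optimize constants.

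The weights are inspired by Taylor dispersion and enhanced dissipation in shear flows [14], [15]. The sufficient condition for convergence is a frequency-domain argument in the tradition of [16], [7]. One step of the lower bound adapts the duality argument for diagonal stability in [17].

Section II specifies the algorithm and the weights, and Section III contains the proofs.

## II. GT-SAGA with Shear Weights: Algorithm Description

We stack the local vectors and let $n\times n$ matrices act blockwise. GT-SAGA starts from any $\mathbf x^0$, with $\mathbf z_{i,j}^0=\mathbf z_{i,j}^1=\mathbf x_i^0$ and $\mathbf y_i^0=\mathbf g_i^0=\nabla f_i(\mathbf x_i^0)$, and iterates

$$\mathbf x^{k+1}=W\mathbf x^k-\alpha\mathbf y^k,\qquad \mathbf y^{k+1}=W\mathbf y^k+\mathbf g^{k+1}-\mathbf g^k. \tag{1}$$

For $k\ge1$, node $i$ draws an index $j$ uniformly and independently, and forms

$$\mathbf g_i^k=\nabla f_{i,j}(\mathbf x_i^k)-\nabla f_{i,j}(\mathbf z_{i,j}^k)+\frac1{m_i}\sum_{j'}\nabla f_{i,j'}(\mathbf z_{i,j'}^k).$$

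It then sets $\mathbf z_{i,j}^{k+1}=\mathbf x_i^k$ and keeps its other table entries.

We now define the weights. Let $N\ge32$ be a power of two dividing $D$, and put $T\triangleq N^2$. Let $[t]\in(-N/2,N/2]$ be the residue of $t$ modulo $N$. For a node $\xi\in\mathbb Z_D^d$ and a direction $l$, taken modulo $d$, define the transverse coordinates

$$\eta_{l,l+1}(\xi)\triangleq[\xi_{l+1}],\qquad \eta_{l,l'}(\xi)\triangleq[\xi_{l'}-N/2]\quad(l'\ne l,l+1).$$

The set $\mathcal L_l\triangleq\{\xi:|\eta_{l,l'}(\xi)|\le N/8\text{ for all }l'\ne l\}$ is a periodic array of *lanes* in direction $l$. Since $d\ge3$, any two of these sets are separated by a coordinate that is near $0$ on one and near $N/2$ on the other. They therefore stay disjoint when $N/8$ is replaced by any number below $N/4$.

Let $v_l\triangleq\eta_{l,l+1}/N$ on $\mathcal L_l$, and $v_l\triangleq0$ elsewhere. With $U_l$ the unit shift in direction $l$, the *shear weights* are

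$$W_N\triangleq\frac12I+\frac1{4d}\sum_{l=1}^d\Big((1+v_l)U_l+(1-v_l)U_l^{-1}\Big). \tag{2}$$

As $v_l$ does not depend on $\xi_l$, it commutes with $U_l$, and Assumption 3 holds. As $v_l(-\xi)=-v_l(\xi)$, the matrix $W_N$ commutes with the reflection $\xi\mapsto-\xi$. We write $I-W_N=S+K$, where

$$S\triangleq\frac1{4d}\sum_l(2I-U_l-U_l^{-1})\succeq0,\qquad K\triangleq-\frac1{4d}\sum_lv_l(U_l-U_l^{-1})=-K^\top .$$

Informally, the lanes speed up diffusion by a factor $T$ and reduce the admissible step-size by the same factor. The resulting cost $QT+\sqrt QD^2/T$ is smallest at $T\approx DQ^{-1/4}$.

## III. GT-SAGA with Shear Weights: Convergence Analysis

### A. Preliminaries

Let $\mathbf x^*$ solve P1, and let $\mathbf g^*$ stack the vectors $\nabla f_i(\mathbf x^*)$. Define

$$A\triangleq I-W,\qquad W_\infty\triangleq\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \mathbf e^k\triangleq\mathbf x^k-\mathbf 1\otimes\mathbf x^*,\qquad \mathbf u^k\triangleq\mathbf g^k-\mathbf g^* .$$

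Let $\mathcal F^k$ be generated by the samples drawn before time $k$. Positive constants $c,C$ may change from line to line. They depend only on $d$, and are absolute in the lower bounds.

Fix $\mu,L$ and the $m_i$. For $B\ge1$ and $0<r<1$, we call $(W,\alpha)$ **$(B,r)$-convergent** if

$$\mathbb E\|\mathbf e^k\|^2\le B^2(1-r)^{2k}\big(\|\mathbf e^0\|^2+L^{-2}\|\mathbf g^*\|^2\big)$$

for all $k$, all dimensions $p$, all starting points and all functions satisfying Assumptions 1 and 2. Relative accuracy $\epsilon$ is then reached in $\lceil r^{-1}\log(B/\epsilon)\rceil$ iterations.

For the formal series $\hat{\mathbf e}=\sum_k\mathbf e^kz^{-k}$ and $\hat{\mathbf u}=\sum_k\mathbf u^kz^{-k}$, eliminating $\mathbf y$ from (1) gives

$$(z-W)^2\hat{\mathbf e}=z(z-W)\mathbf e^0-\alpha z\,\mathbf g^*-\alpha(z-1)\hat{\mathbf u}. \tag{3}$$

The first lemma reduces convergence to a property of $W$.

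**Lemma 1.** *Let $\rho=1-r$ and $\nu,R_0\ge1$. Suppose that, on the complex space $\mathbf 1^\perp$, the spectral radius of $W$ is below $\rho$, and that for $|z|=\rho$ and $u\in\mathbf 1^\perp$,*

$$\|(z-W)^{-1}u\|\le R_0\|u\|,\qquad \operatorname{Re}\big\langle u,(z-1)(z-W)^{-2}u\big\rangle\ge-\nu\|u\|^2. \tag{4}$$

*If $\alpha=1/(24\nu L)$ and $r\le\frac14\min\{1/M,\alpha\mu\}$, then $(W,\alpha)$ is $(B,r)$-convergent with $B^2=48Q(\nu+M+R_0^4)$.*

*Proof.* Fix a horizon $k_0$. Let $\langle\mathbf a,\mathbf b\rangle_\rho\triangleq\sum_{k\le k_0}\rho^{-2k}\mathbb E\langle\mathbf a^k,\mathbf b^k\rangle$ and $Z\triangleq\langle\mathbf e,\mathbf u\rangle_\rho$. Define

$$q_i^k\triangleq\frac1{m_i}\sum_j\mathbb E\|\nabla f_{i,j}(\mathbf x_i^k)-\nabla f_{i,j}(\mathbf x^*)\|^2,$$

and define $t_i^k$ likewise with $\mathbf z_{i,j}^k$ in place of $\mathbf x_i^k$. Since $\mathbb E[\mathbf g_i^k|\mathcal F^k]=\nabla f_i(\mathbf x_i^k)$, strong convexity and cocoercivity give

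$$\mu\|\mathbf e\|_\rho^2\le Z,\qquad \sum_i\sum_{k\le k_0}\rho^{-2k}q_i^k\le LZ.$$

As usual for SAGA, $\mathbb E\|\mathbf u_i^k\|^2\le2q_i^k+2t_i^k$ and $t_i^{k+1}=(1-1/m_i)t_i^k+q_i^k/m_i$. Since $\rho^2\ge1-1/(2m_i)$, summing this recursion gives

$$\sum_{k\le k_0}\rho^{-2k}t_i^k\le2m_it_i^0+2\sum_{k\le k_0}\rho^{-2k}q_i^k.$$

Hence

$$\|\mathbf u\|_\rho^2\le6LZ+4ML^2\|\mathbf e^0\|^2. \tag{5}$$

We split $Z$ into its average and disagreement parts. The averages $\bar{\mathbf e}=W_\infty\mathbf e$ and $\bar{\mathbf u}=W_\infty\mathbf u$ satisfy $\bar{\mathbf e}^{k+1}=\bar{\mathbf e}^k-\alpha\bar{\mathbf u}^k$. Expanding the square and summing,

$$\langle\bar{\mathbf e},\bar{\mathbf u}\rangle_\rho\le\frac{\|\mathbf e^0\|^2}{2\alpha}+\frac r\alpha\|\mathbf e\|_\rho^2+\frac\alpha2\|\bar{\mathbf u}\|_\rho^2 .$$

By (3), $\mathbf e-\bar{\mathbf e}$ is the sum of a deterministic sequence $\mathbf h$ and the output of the causal filter $-\alpha(z-1)(z-W)^{-2}$ driven by $\mathbf u-\bar{\mathbf u}$. Truncate this input after time $k_0$ and apply Parseval's identity on $|z|=\rho$. By (4),

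$$\langle\mathbf e-\bar{\mathbf e},\mathbf u-\bar{\mathbf u}\rangle_\rho\le\alpha\nu\|\mathbf u-\bar{\mathbf u}\|_\rho^2+\|\mathbf h\|_\rho\|\mathbf u\|_\rho,\qquad \|\mathbf h\|_\rho\le R_0\|\mathbf e^0\|+\alpha R_0^2\|\mathbf g^*\|.$$

Adding the two parts and using Young's inequality,

$$Z\le12\nu L\|\mathbf e^0\|^2+\frac Z4+\frac{\|\mathbf u\|_\rho^2}{12L}+6L\|\mathbf h\|_\rho^2 .$$

With (5), this gives $Z\le L(48\nu+\frac43M)\|\mathbf e^0\|^2+24L\|\mathbf h\|_\rho^2$. The claim follows from $\mu\rho^{-2k_0}\mathbb E\|\mathbf e^{k_0}\|^2\le Z$. ∎

A scalar inequality handles the real eigenvalues of $A$.

**Lemma 2.** *If $2r\le a\le1$, $|1+s|=1-r$ and $g=s/(s+a)^2$, then $|s+a|\ge a/2$ and*

$$\operatorname{Re}g-a|g|^2\ge-41-16r/a^2.$$

*Proof.* We have $|s+a|\ge(1-r)-(1-a)\ge a/2$, so $|s|\le3|s+a|$. Also $\operatorname{Re}s\ge-r-|s|^2/2$ and $a\ge r+a^2/2$. Since $1/g=s+2a+a^2/s$,

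$$\operatorname{Re}g-a|g|^2=|g|^2\Big(a+\big(1+a^2|s|^{-2}\big)\operatorname{Re}s\Big)\ge-\frac{|s|^4/2+ra^2}{|s+a|^4}\ge-41-\frac{16r}{a^2}.\qquad∎$$

Quadratic functions give the following necessary conditions.

**Lemma 3.** *Let $(W,\alpha)$ be $(B,r)$-convergent.*

*(a) Let $H$ be block diagonal with symmetric blocks $\mu I\preceq H_i\preceq LI$. If $(s+A)^2\mathbf e+\alpha sH\mathbf e=0$ for some real $s\ne0$ and $\mathbf e\ne0$, then $|1+s|\le1-r$.*

*(b) We have $r\le\alpha\mu$, $\alpha L\le2$ and $r\le1/M$.*

*Proof.* (a) Put $\mathbf y=-(s+A)\mathbf e/\alpha$ and $\mathbf b=\mathbf y-H\mathbf e$. Then $(s+A)\mathbf y=sH\mathbf e$, so $W_\infty\mathbf b=0$. Take $f_{i,j}(\mathbf x)=\frac12\mathbf x^\top H_i\mathbf x+\mathbf b_i^\top\mathbf x$ and $\mathbf x^0=\mathbf e$, so that $\mathbf x^*=0$ and $\mathbf y^0=\mathbf y$. Taking expectations in (1) gives $\mathbb E(\mathbf x^k,\mathbf y^k)=(1+s)^k(\mathbf e,\mathbf y)$. Jensen's inequality proves the claim.

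(b) The first two bounds follow from (a) with $\mathbf e=\mathbf 1$, $H=hI$ and $s=-\alpha h$, for $h\in\{\mu,L\}$.

For the third, take $f_{i,j}(x)=\mu x^2/2$, $\mathbf x^0=\mathbf 1$ and a node with $m_i=M\ge2$. Given $\mathcal F^k$, the variance of $x_i^{k+1}$ is $\alpha^2\mu^2$ times the empirical variance of the points $z_{i,j}^k$. For $k\ge2$, index $1$ is still unsampled with probability $(1-1/M)^{k-1}$. On that event the points include $1$ and $x_i^{k-1}$, so their variance is at least $(1-x_i^{k-1})^2/(2M)$. As $(1-x)^2\ge\frac12-x^2$,

$$\tfrac12(1-1/M)^{k-1}\le\mathbb E\|\mathbf e^{k-1}\|^2+2M(\alpha\mu)^{-2}\,\mathbb E\|\mathbf e^{k+1}\|^2 .$$

Letting $k\to\infty$ gives $(1-r)^2\ge1-1/M$. ∎

### B. Auxiliary Results

Lemmas 4–6 verify (4) for the shear weights, so there $A=S+K$. We begin by showing that shear damps fast oscillations.

**Lemma 4.** *For real $|\omega|\le1$ and every unit vector $u\in\mathbb C^n$,*

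$$\|(\mathrm i\omega+A)u\|+T^{-1}\ge c\,(|\omega|/N)^{2/3}.$$

*Proof.* Let $\gamma$ be the left side, so that $\langle u,Su\rangle\le\gamma$. The claim is trivial for $|\omega|\le1/T$. Assume $|\omega|>1/T$, which implies $|\omega|\ge(|\omega|/N)^{2/3}$. Let $h=\lfloor c_1\gamma^{-1/2}\rfloor$, with $c_1\le1/32$ fixed below. If $h=0$, then $\gamma>c_1^2$ and we are done. Otherwise $1\le h\le N/32$.

*Localization.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

$$\chi_l=\prod_{l'\ne l}\zeta\Big(\frac{|\eta_{l,l'}|-N/8+2h}{h}\Big)\quad(1\le l\le d),\qquad \chi_0=1-\sum_{l=1}^d\prod_{l'\ne l}\zeta\Big(\frac{|\eta_{l,l'}|-N/8-h}{h}\Big).$$

Every node is carried, by a translation in $\{-4h,0,4h\}^d$, to a node where one of these cutoffs equals $1$. Each such translation changes $u$ by at most $Ch\sqrt\gamma\le Cc_1$ in norm. Fixing $c_1$ small enough, we obtain

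$$\sum_{l=0}^d\|\chi_lu\|^2\ge c. \tag{6}$$

Each cutoff is constant along every line of direction $l$ in $\mathcal L_l$, so it commutes with $K$. Its first and second differences are $\mathcal O(1/h)$ and $\mathcal O(1/h^2)$. Bounding its commutator with $S$ gives

$$\|(\mathrm i\omega+A)\chi_lu\|\le\gamma+C\big(\sqrt\gamma/h+h^{-2}\big)\le C\gamma. \tag{7}$$

By (6) and (7), it suffices to prove $\|(\mathrm i\omega+A)\chi_lu\|\ge c(|\omega|/N)^{2/3}\|\chi_lu\|$ for each $l$. For $l=0$ this holds because $K\chi_0u=0$ and $S$ is self-adjoint.

*Inside a lane.* For $l\ge1$, the support of $\chi_lu$ and its neighbors lie in $\mathcal L_l$, so the lanes can be treated separately. Embed one lane in $\mathbb Z_D\times\mathbb Z^{d-1}$, extend by zero, and take the Fourier transform in all coordinates except $y=\eta_{l,l+1}$. Then $\mathrm i\omega+A$ becomes a family of operators

$$\mathcal B=\mathrm i(\omega+\beta y)+S'$$

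acting on sequences $\varphi(y)$ supported in $|y|\le N/8$. Here $\beta\in[-1,1]$, and $S'$ is $(2I-U_{l+1}-U_{l+1}^{-1})/(4d)$ plus a nonnegative constant.

Let $\|\varphi\|=1$ and $\varepsilon=\|\mathcal B\varphi\|$, so that $\langle\varphi,S'\varphi\rangle\le\varepsilon$. If $|\beta|\le4|\omega|/N$, the imaginary part of $\langle\varphi,\mathcal B\varphi\rangle$ gives $\varepsilon\ge|\omega|/2$. Otherwise, let $t=\lceil|\beta|^{-1/3}\rceil$ and $\varphi_t=\varphi(\cdot+t)$. From $(\mathcal B\varphi)_t=\mathcal B\varphi_t+\mathrm i\beta t\varphi_t$ and $\mathcal B+\mathcal B^*=2S'$,

$$|\beta|t\,|\langle\varphi,\varphi_t\rangle|\le|\langle\varphi,(\mathcal B\varphi)_t\rangle|+|\langle\mathcal B\varphi,\varphi_t\rangle|+2|\langle\varphi,S'\varphi_t\rangle|\le4\varepsilon .$$

Also $\operatorname{Re}\langle\varphi,\varphi_t\rangle=1-\frac12\|\varphi_t-\varphi\|^2\ge1-2dt^2\varepsilon$. Hence

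$$\varepsilon\ge\min\{1/(4dt^2),\,|\beta|t/8\}\ge c|\beta|^{2/3}\ge c(|\omega|/N)^{2/3}.\qquad∎$$

For slow oscillations we use periodicity. Let $\theta$ range over $\frac{2\pi}D\mathbb Z^d\cap(-\frac\pi N,\frac\pi N]^d$. The spaces $\{e^{\mathrm i\theta\cdot\xi}\varphi(\xi):\varphi\text{ is }N\text{-periodic}\}$ decompose $\mathbb C^n$ orthogonally. On the factor $\varphi$, the matrix $A$ acts as $A_\theta=S_\theta+K_\theta$, obtained by replacing $U_l$ with $e^{\mathrm i\theta_l}U_l$.

We normalize the inner product on $\mathbb Z_N^d$ so that $\|1\|=1$, and let $\Pi_0$ be the orthogonal projection onto the constants. The Fourier basis of $\mathbb Z_N^d$ diagonalizes $S_\theta$. Each non-constant mode has a frequency of size at least $\pi/N$ after the shift by $\theta$. Therefore

$$\langle\varphi,S_\theta\varphi\rangle\ge cT^{-1}\|\varphi-\Pi_0\varphi\|^2. \tag{8}$$

The next lemma quantifies the faster diffusion produced by the lanes.

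**Lemma 5.** *For real $\omega$ and $\|\varphi\|=1$,*

$$\|(\mathrm i\omega+A_\theta)\varphi\|\ge\frac cT\min\Big\{1,\frac{T|\theta|}{1+T|\omega|}\Big\}^2 .$$

*Proof.* Write the left side as $\varepsilon^2/T$. We may assume that $\varepsilon$ is below a small constant. We have $\langle\varphi,S_\theta\varphi\rangle\le\varepsilon^2/T$, so $\|\varphi-\Pi_0\varphi\|\le C\varepsilon$ by (8).

Choose $l$ with $|\theta_l|\ge|\theta|/\sqrt d$, and let $\psi=v_l\prod_{l'\ne l}(1-8|\eta_{l,l'}|/N)$. This function has mean zero, is bounded by $1$, and changes by at most $C/N$ across an edge. It is supported in $\mathcal L_l$ and does not depend on $\xi_l$. Thus

$$\langle\psi,S_\theta\psi\rangle\le\frac CT,\qquad K_\theta\psi=-\frac{\mathrm i\sin\theta_l}{2d}\,v_l\psi.$$

The nonnegative function $v_l\psi$ has mean at least $c$. Since $\varphi$ is within $C\varepsilon$ of a constant, $|\langle K_\theta\psi,\varphi\rangle|\ge c|\theta|$. On the other hand, $K_\theta$ is skew-adjoint, so

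$$|\langle K_\theta\psi,\varphi\rangle|\le\varepsilon^2/T+|\omega|\,|\langle\psi,\varphi\rangle|+|\langle\psi,S_\theta\varphi\rangle|\le C\varepsilon\,(|\omega|+1/T).$$

Comparing the two bounds proves the claim. ∎

We now combine the two estimates.

**Lemma 6.** *Let $T\le D$ and $0<r\le c_2T^3/D^4$, where $c_2$ is a sufficiently small constant. On $\mathbf 1^\perp$, the matrix $W_N$ has spectral radius below $1-r$ and satisfies (4) with $\nu=CT$ and $R_0=CD^2$.*

*Proof.* *Splitting.* The operator $A_0$ vanishes on constants and preserves their orthogonal complement. There its real part is at least $\gamma_0=c/T$, by (8). Its resolvent therefore has norm at most $2/\gamma_0$ on the circle of radius $\gamma_0/2$ about $0$. Moreover, $\|A_\theta-A_0\|\le C|\theta|$.

Let $T|\theta|\le c_0$, with $c_0$ small. By the Neumann series, the Riesz projection $\Pi_\theta$ of $A_\theta$ for this circle satisfies

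$$\|\Pi_\theta-\Pi_0\|\le CT|\theta|\le\tfrac12. \tag{9}$$

So the circle encloses exactly one eigenvalue $a_\theta$, and it is simple. The antilinear map $\varphi\mapsto\overline{\varphi(-\,\cdot)}$ commutes with $A_\theta$, so $a_\theta$ is real. It lies in $[0,1]$ because $0\preceq S_\theta\preceq I$. Lemma 5 with $\omega=0$ gives

$$a_\theta\ge cT|\theta|^2\ge cT/D^2\qquad(\theta\ne0). \tag{10}$$

For $T|\theta|>c_0$, set $\Pi_\theta=0$. For every $\theta$, every unit $\varphi\in\ker\Pi_\theta$ and $|\omega|\le1$, we then have

$$\|(\mathrm i\omega+A_\theta)\varphi\|\ge cT^{-1}\big(1+(T|\omega|)^{2/3}\big). \tag{11}$$

Indeed, when $T|\omega|$ exceeds a large constant, this follows from Lemma 4. For the remaining $\omega$, it follows from Lemma 5 if $T|\theta|>c_0$. If $T|\theta|\le c_0$, it follows from (8), because (9) gives $\|\Pi_0\varphi\|\le\frac12$.

*Fast modes.* Let $1-r\le|z|\le1$, $s=z-1$ and $\omega=\operatorname{Im}s$. For a unit $\varphi\in\ker\Pi_\theta$, put $\varepsilon=\|(s+A_\theta)\varphi\|$. The matrix $I-2A$ is doubly stochastic, hence a contraction. This gives $\|A_\theta\varphi\|^2\le\langle\varphi,S_\theta\varphi\rangle$. Since $\|(I-A_\theta)\varphi\|\ge1-r-\varepsilon$,

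$$\langle\varphi,S_\theta\varphi\rangle\le1-\|(I-A_\theta)\varphi\|^2\le2(r+\varepsilon).$$

The real part of $\langle\varphi,(s+A_\theta)\varphi\rangle$ now shows that $|\operatorname{Re}s|\le3(r+\varepsilon)$. Hence $\|(\mathrm i\omega+A_\theta)\varphi\|\le4(r+\varepsilon)$. Using (11) and $r\le c_2/T$,

$$T\varepsilon\ge c\big(1+(T|\omega|)^{2/3}+T|\operatorname{Re}s|\big)\ge c\sqrt{1+T|s|}.$$

Thus $s+A_\theta$ is invertible on the invariant subspace $\ker\Pi_\theta$, and there

$$\|(s+A_\theta)^{-1}\|\le CT,\qquad \|s(s+A_\theta)^{-2}\|\le CT. \tag{12}$$

*Slow modes.* Let $0<T|\theta|\le c_0$ and $a=a_\theta$. By (10), $a\ge2r$ and $r/a^2\le CT$. For $|z|=1-r$, the operator $s(s+A_\theta)^{-2}$ acts on the range of $\Pi_\theta$ as the scalar $g=s/(s+a)^2$. For any unit $\varphi$,

$$\langle\varphi,\Pi_\theta\varphi\rangle=\|\Pi_\theta\varphi\|^2+\langle(\Pi_\theta^*-\Pi_\theta)\varphi,\Pi_\theta\varphi\rangle.$$

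Applying (9), Young's inequality, Lemma 2 and (10),

$$\begin{aligned}\operatorname{Re}\langle\varphi,g\Pi_\theta\varphi\rangle&\ge(\operatorname{Re}g)\|\Pi_\theta\varphi\|^2-CT|\theta|\,|g|\,\|\Pi_\theta\varphi\|\\&\ge(\operatorname{Re}g-a|g|^2)\|\Pi_\theta\varphi\|^2-CT^2|\theta|^2/a\ \ge\ -CT.\end{aligned}$$

Also $|s+a|^{-1}\le2/a\le CD^2$. The slow mode at $\theta=0$ is $\mathbf 1$, which is excluded. Since $\|I-\Pi_\theta\|\le2$, adding these estimates to (12) proves the lemma. ∎

We turn to the lower bound. From here on, $W$ is any matrix satisfying Assumption 3, on any graph with the following property.

**Assumption 4.** For some $D\geq4$, the graph $\mathcal G$ contains two sets $V_1,V_2$, each of at least $n/4$ nodes, at distance at least $D/4$.

On the torus, take $V_1=\{0\le\xi_1<D/4\}$ and $V_2=\{D/2\le\xi_1<3D/4\}$.

Below, products and absolute values of vectors are entrywise. We write $\lambda(u)=\sum_i\lambda_iu_i$ for a probability vector $\lambda$, and $\pi$ for the uniform probability vector. Let $\phi$ be the function $\min\{1,4\operatorname{dist}(\cdot,V_1)/D\}$ minus its mean. It changes by at most $\vartheta\triangleq4/D$ across an edge, and it satisfies $\frac12\le\|\phi\|_\infty\le1$ and $\pi(\phi^2)\ge\frac18$.

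Define the relaxation time $\tau$ as the norm of $A^{-1}$ on $(\mathbf 1^\perp,\|\cdot\|_\infty)$. Since $\|A\phi\|_\infty\le\vartheta$, we have $\tau\ge D/8$.

The following lemma turns stability on all quadratics into a weighted positivity property.

**Lemma 7.** *Let $(W,\alpha)$ be $(B,r)$-convergent. Let $s\ge\alpha\mu$, $P=s^2(s+A)^{-2}$ and $\varepsilon=s/(\alpha L)$. There is a probability vector $\lambda$ such that*

$$\Phi(u)\triangleq\lambda(u\,Pu)+\varepsilon\lambda(u^2)+\lambda\big((Pu)^2\big)\ge0\qquad\text{for all }u\in\mathbb R^n.$$

*Proof.* For $u\in\mathbb R^n$, let $e=-(\alpha/s)Pu$ and $q(u)=(u-\mu e)(Le-u)\in\mathbb R^n$. The finite sums of such vectors form a convex cone.

Suppose that a sum of $p$ of them has all entries positive. Stacking the $p$ pairs $(u,e)$ gives $\mathbf u_i,\mathbf e_i\in\mathbb R^p$ with $(s+A)^2\mathbf e=-\alpha s\mathbf u$ and

$$\Big\|\mathbf u_i-\frac{L+\mu}2\mathbf e_i\Big\|<\frac{L-\mu}2\|\mathbf e_i\|\qquad\text{for every }i.$$

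Any two vectors of equal length are related by a symmetric orthogonal matrix. Hence $\mathbf u_i=H_i\mathbf e_i$ for some symmetric $H_i$ with $\mu I\preceq H_i\preceq LI$. As $s>0$, this contradicts Lemma 3(a).

The cone thus misses the open positive orthant. By separation, some probability vector $\lambda$ satisfies $\lambda(q(u))\le0$ for all $u$. Expanding,

$$\lambda(u\,Pu)+\frac{s}{\alpha(L+\mu)}\lambda(u^2)+\frac{\alpha\mu L}{s(L+\mu)}\lambda\big((Pu)^2\big)\ge0 .$$

The last two coefficients are at most $\varepsilon$ and $1$. ∎

The central step of the lower bound shows that fast relaxation restricts the step-size.

**Lemma 8.** *If $(W,\alpha)$ is $(B,r)$-convergent, then $\tau\ge c\min\{1/(\alpha\mu),\ \alpha LD^2\}$.*

*Proof.* Suppose that $\alpha\mu\tau\le\delta$ and $\tau\vartheta^2\le\delta^2\alpha L$, for a small absolute constant $\delta$. Apply Lemma 7 with $s=\delta/\tau$, and let $w=\tau A\phi$. We will show that $\Phi(w)<0$, a contradiction. Since $\alpha L\le2$,

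$$\tau\vartheta^2\le2\delta^2\le1,\qquad \varepsilon\|w\|_\infty^2\le\delta^3. \tag{13}$$

*A norm for slowly varying vectors.* Let $R=(s+A)^{-1}$ and $X=(I+\tau A)^{-1}$. Both $sR$ and $X$ are doubly stochastic, with $AR=I-sR$ and $\tau XA=I-X$. In particular, $\|AR\|_\infty\le2$, and $\|R\|_\infty\le2\tau$ on $\mathbf 1^\perp$. Define

$$\|\psi\|_*\triangleq\max\big\{\|\psi\|_\infty,\ \tau\big\|X|A\psi|\big\|_\infty\big\}.$$

For $u\in\mathbf 1^\perp$, we have $Ru=(R+\tau AR)Xu$, so $\|Ru\|_\infty\le4\tau\|Xu\|_\infty$. It follows that

$$\|Pu\|_*\le8\delta^2\|Xu\|_\infty. \tag{14}$$

Let $\Gamma(\psi,\psi')_i\triangleq\sum_{i'}W_{ii'}(\psi_i-\psi_{i'})(\psi_i'-\psi_{i'}')$. Then

$$A(\psi\psi')=\psi A\psi'+\psi'A\psi-\Gamma(\psi,\psi'),\qquad 2|\Gamma(\psi,\psi')|\le\Gamma(\psi,\psi)+\Gamma(\psi',\psi'). \tag{15}$$

Let $\|\psi\|_*,\|\psi'\|_*\le1$. Entrywise,

$$\tau X\Gamma(\psi,\psi)=2\tau X(\psi A\psi)-(I-X)\psi^2\le3.$$

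By (13), $\tau\Gamma(\phi,\phi)\le1$. Using (15), and in particular $w\psi=\tau A(\phi\psi)-\tau\phi A\psi+\tau\Gamma(\phi,\psi)$, we obtain

$$\|\psi\psi'\|_*\le5,\qquad |\pi(w\psi)|\le\|X(w\psi)\|_\infty\le5. \tag{16}$$

*Comparing $\lambda$ with $\pi$.* Define the finite number

$$\kappa\triangleq\sup_{\|\psi\|_*\le1}|\lambda(w\psi)-\pi(w\psi)|.$$

Fix $\psi$ with $\|\psi\|_*\le1$, and let $u=w\psi-\pi(w\psi)\mathbf 1$. By (14) and (16), $\|Pu\|_*\le80\delta^2$ and $\|\psi Pu\|_*\le400\delta^2$. Therefore

$$\lambda(u\,Pu)=\lambda(w\,\psi Pu)-\pi(w\psi)\lambda(Pu)\le400(\kappa+6)\delta^2 .$$

Together with (13), this gives $\Phi(u)\le C(\kappa+1)\delta^2$. Since $P\mathbf 1=\mathbf 1$, for every real $t$,

$$0\le\Phi(t\mathbf 1+u)=(2+\varepsilon)t^2+\big((1+2\varepsilon)\lambda(u)+3\lambda(Pu)\big)t+\Phi(u).$$

The discriminant is nonpositive, so $|\lambda(u)|\le3\|Pu\|_\infty+2\sqrt{2\Phi(u)}$. Taking the supremum over $\psi$ gives $\kappa\le C\delta\sqrt{\kappa+1}$, and hence $\kappa\le C\delta$.

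*A negative direction.* Since $\|Xw\|_\infty\le2$, (14) gives $\|Pw\|_*\le16\delta^2$. By (13) and the bound on $\kappa$,

$$\Phi(w)\le\pi(w\,Pw)+C\delta^3.$$

Now let $\psi=R^2A\phi$. Then $\|\psi\|_\infty\le4\tau$ and $A\psi=(I-sR)^2\phi$. Hence $\|A\psi\|_\infty\le4$ and $\|A\psi-\phi\|_\infty\le C\delta$. Since $\pi A=0$, (15) gives $\pi(\Gamma(\psi,\psi))=2\pi(\psi A\psi)\le32\tau$. By (15) and the Cauchy–Schwarz inequality,

$$\delta^{-2}\pi(w\,Pw)=\pi(\psi A\phi)=-\pi(\phi A\psi)+\pi(\Gamma(\phi,\psi))\le-\tfrac18+C\delta+\vartheta\sqrt{32\tau}.$$

The last term is at most $8\delta$ by (13). Thus $\Phi(w)\le-\delta^2/8+C\delta^3<0$ when $\delta$ is small. ∎

Conversely, fast convergence forces fast relaxation.

**Lemma 9.** *If $(W,\alpha)$ is $(B,r)$-convergent, then $\tau\le C\log(2Bn/r)/\sqrt{\alpha Lr}$.*

*Proof.* All operators are restricted to $\mathbf 1^\perp$. Let $\beta=\alpha L$, so $r\le\beta\le2$ by Lemma 3(b). For $b\in\mathbf 1^\perp$, take $f_{i,j}(x)=\frac L2x^2+Lb_ix$ and $\mathbf x^0=0$. Then $\mathbb E\mathbf e^k=F_kb$, for linear maps with $\|F_k\|\le B(1-r)^k$. For complex $|s|\le r/2$, (3) shows that $F=\sum_kF_k(1+s)^{-k-1}$ satisfies

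$$\big((s+A)^2+\beta s\big)F=-\beta I,\qquad \|F\|\le2B/r .$$

Let $t_0=\sqrt{\beta r/2}$, so that $t_0\le\min\{1,\beta/\sqrt2\}$. By Rouché's theorem, every complex $a$ with $|a|\le t_0/4$ equals $t+t^2/\beta$ for some $|t|<t_0$. With $s=-t^2/\beta$,

$$(s+A)^2+\beta s=(A-a)(A+s+t).$$

Hence $\|(A-a)^{-1}\|\le7B/r^2$ on this disc. Cauchy's estimate gives $\|A^{-j}\|\le7Br^{-2}(4/t_0)^j$ for all $j\ge1$.

The doubly stochastic matrix $Y=(I+16A/t_0)^{-1}$ satisfies $Y=(t_0/16)A^{-1}(I-Y)$. Therefore

$$\|Y^j\|_\infty\le\min\{1,\ 7B\sqrt n\,r^{-2}2^{-j}\}.$$

Inserting this bound in $A^{-1}=(16/t_0)\sum_{j\ge1}Y^j$ proves the claim. ∎

### C. Main Results

Lemmas 1, 2 and 6 give the upper bounds.

**Theorem 1.** *Let $\mathcal G=\mathbb Z_D^d$, where $d\ge3$ and $D\ge4$ is a power of two. In each case below, there is a step-size for which GT-SAGA is $(B,r)$-convergent with $B^2\le CQ(M+D^8)$.*

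*(a) For the symmetric weights $W=I-S$, one can take $1/r=C(M+Q+\sqrt QD^2)$.*

*(b) If $DQ^{-1/4}\ge32^2$, let $W=W_N$, where $N$ is the largest power of two with $N^2\le DQ^{-1/4}$. Otherwise, let $W=I-S$. Then one can take*

$$1/r=C\big(M+Q+Q^{3/4}D\big).$$

*Proof.* (a) The eigenvalues of $S$ on $\mathbf 1^\perp$ lie in $[c/D^2,1]$. For $r\le c/(\sqrt QD^2)$, Lemma 2 gives (4) with $\nu=C(1+D^2/\sqrt Q)$ and $R_0=CD^2$. Lemma 1 requires in addition only $r\le\min\{1/(4M),1/(96\nu Q)\}$.

(b) If $DQ^{-1/4}<32^2$, then $\sqrt QD^2\le CQ$ and (a) applies. Otherwise,

$$\tfrac14DQ^{-1/4}\le T\le DQ^{-1/4},\qquad\text{so}\qquad \frac1{QT}\le\frac{256\,T^3}{D^4}.$$

For small $c$, the rate $r=c/(M+QT)$ therefore satisfies the hypothesis of Lemma 6, which gives $\nu=CT$. Lemma 1 applies with $\alpha=1/(24\nu L)$, and $QT\le Q^{3/4}D$. ∎

Lemmas 3, 8 and 9 give the matching lower bounds.

**Theorem 2.** *Under Assumptions 3 and 4, let $(W,\alpha)$ be $(B,r)$-convergent.*

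*(a) If $W$ is symmetric, then $1/r\ge c(M+Q+\sqrt QD^2)$.*

*(b) For every $W$,*

$$\frac1r\ge c\left(M+Q+\frac{Q^{3/4}D}{\log^2(2BQn)}\right).$$

*Proof.* Lemma 3(b) gives $1/r\ge\max\{M,Q/2\}$, so only the network terms remain.

(a) The smallest eigenvalue $a>0$ of $A$ on $\mathbf 1^\perp$ is at most $\pi(\phi A\phi)/\pi(\phi^2)\le64/D^2$. If $\alpha L<a$, then $r\le\alpha\mu<a/Q$. Otherwise, $(s+a)^2+\alpha Ls$ has a root $s\in[-a^2/(\alpha L),0)$, and Lemma 3(a) with $H=LI$ gives $r\le a^2/(\alpha L)$. Multiplying by $r\le\alpha\mu$ yields $r^2\le a^2/Q$. In both cases, $r\le64/(\sqrt QD^2)$.

(b) Let $\Lambda=\log(2BQn)$. We may assume $1/r\le QD$, and we have $D\le4n$. Lemma 9 then gives

$$\tau^2\le\frac{C\Lambda^2}{\alpha Lr}. \tag{17}$$

By Lemma 8, one of the following two cases occurs.

If $\tau\ge c\alpha LD^2$, then (17) gives $(\alpha L)^3rD^4\le C\Lambda^2$. Since $\alpha L\ge Qr$, it follows that $1/r\ge cQ^{3/4}D/\sqrt\Lambda$.

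If $\tau\ge c/(\alpha\mu)$, then $\tau\ge D/8$ gives $\tau^2\ge cD/(\alpha\mu)$. By (17), $1/r\ge cQD/\Lambda^2$. ∎

On the tori of Theorem 1, consider all guarantees whose prefactor $B$ is polynomial in $M$, $Q$ and $n$. The best value of $1/r$ is $\Theta(M+Q+\sqrt QD^2)$ over symmetric weights, and $\widetilde\Theta(M+Q+Q^{3/4}D)$ over all doubly stochastic weights.
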